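\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\optloss}{\mathcal{L}^\ast}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Classification under Sparse Attacks\\ for Arbitrary Labelings of Independent Discrete Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defenses against $\ell_0$ attacks are known to be asymptotically optimal in parametric models such as the Gaussian mixture. In this paper we ask what optimality costs when nothing is assumed about the labels. The input has $d$ pixels over a fixed finite alphabet, and the pixels are independent or, more generally, have bounded total correlation. For any fixed accuracy and number of classes, we show that adversarial training on $d^{O(1+d/k^2)}$ samples attains the optimal robust error over \emph{all} classifiers, with no loss in the attack budget $k$. We prove a lower bound that matches up to logarithmic factors in the exponent. It shows that polynomially many samples suffice if and only if $k=\Omega(\sqrt d)$. For two classes and independent pixels we give an algorithm with running time $\exp(\widetilde O(d/k^2+k))$, which is optimal in the same sense for $k\le d^{1/3}$. The assumption on the pixels matters: with four classes and a mixture of just two product distributions, optimality at the exact budget can require $\Omega(2^{d-2k})$ samples.
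\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse attack rewrites at most $k$ of the $d$ coordinates of an input, by arbitrary amounts. Beliaev, Delgosha, Hassani and Pedarsani \cite{bdhp}, building on \cite{dhp21}, proposed to defend against such attacks by combining truncation with adversarial training \cite{madry}. For a mixture of two Gaussians with a common diagonal covariance, they proved that the best truncated linear classifier is asymptotically optimal, up to a factor of order $\log^2 d$ in the budget. Later work treats other independent noise distributions \cite{dhp22} and the generalization of truncated linear classifiers \cite{dhp24}.

The aim of \cite{bdhp} is wider than these models, since it applies the method to neural networks and to labels that no linear rule describes. This raises a question that comes before any choice of architecture. \emph{If the labels are arbitrary, can adversarial training reach the optimal robust error, and how much data does it need?} Without an adversary, an arbitrary labeling of $\{0,1\}^d$ takes order $2^d$ samples to learn, and robust learning is usually thought of as the harder task.

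We answer this question for independent pixels over a finite alphabet. In the following summary the alphabet, the number of classes and the accuracy are fixed.
\begin{itemize}
\item There is one family of classifiers, chosen before seeing any data, over which adversarial training attains the optimal robust error from $d^{O(1+d/k^2)}$ samples. The learner and the optimal classifier face the same budget $k$. The result extends to pixels with bounded total correlation (Theorem~\ref{thm:upper}).
\item For $k$ below a small multiple of $\sqrt d$, every learner needs $\exp(\Omega(d/(k^2\log d)))$ samples. The sample complexity is polynomial exactly when $k=\Omega(\sqrt d)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).
\item For two classes and independent pixels, training takes time $\exp(\widetilde O(1+d/k^2))$, and a prediction costs a further factor $d^{O(k)}$ (Theorem~\ref{thm:time}).
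\item For known mixtures of rapidly mixing input distributions, a similar sample bound holds if the learner is compared with the optimum at a larger budget. This slack cannot be removed, even for a mixture of two product distributions (Theorem~\ref{thm:dependent}).
\end{itemize}
Thus a stronger adversary makes the optimum easier to learn. The scale $\sqrt d$, at which \cite{dhp21,dhp22} found a phase transition in the optimal error, is also the scale at which polynomially many samples become enough for every labeling.

Much of robust learning theory competes with a given class, either of finite VC dimension \cite{mhs,hs} or of Boolean concepts on the cube \cite{dmm,gkkw}. The class of all classifiers has VC dimension exponential in $d$. Convergence to the unrestricted robust optimum has been studied for nearest-neighbor rules, shallow networks and nonparametric models on Euclidean domains \cite{yrwc,lt,zpy}. The closest work in aim is that of Lange, Marcussen and Vasilyan \cite{lmv} on agnostic learning of robust classifiers, which treats strongly log-concave inputs. Comparison with the optimum at a larger budget is a common relaxation, known as learning with tolerance \cite{apu}.

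Our upper bound has two ingredients. The first is classical: functions of small total influence are close to low-degree polynomials \cite{lmn,bt}. By itself it gives only a guarantee with tolerance. The second removes the tolerance. We show that under a product distribution, the gap between the classes of any robust classifier can be widened by a small fraction after discarding a comparably small set. The counting argument behind this is adapted from Petridis's proof \cite{petridis} of Pl\"unnecke's inequality \cite{plunnecke}, and is related to the routing theorem of Lehman and Ron \cite{lr}. Our faster algorithm resolves conflicts by a locally computed matching, an idea taken from \cite{lrv,llrv}.

The results are theoretical, and the constants in the exponents are large. Our classifiers are not the truncated networks of \cite{bdhp}. We do not know whether prediction is possible in polynomial time when $k$ is of order $\sqrt d$.

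\section{Problem Setup}\label{sec:setup}

Inputs lie in $\Omega=[q]^d$ with $q\ge2$, labels lie in $[M]$, and $(x,y)$ is drawn from a distribution $\mD$ with input marginal $P$. Let $\|x-x'\|_0$ be the number of coordinates in which $x$ and $x'$ differ, and let $\mB_0(x,k)=\{x'\in\Omega:\|x-x'\|_0\le k\}$. For a classifier $\mC:\Omega\to[M]$, the robust error and its optimal value are
\begin{equation}\label{eq:loss}
\loss(\mC,k)=\PP\big(\exists\, x'\in\mB_0(x,k):\ \mC(x')\ne y\big),\qquad \optloss(k)=\min_{\mC}\loss(\mC,k).
\end{equation}
An adversary who may write arbitrary real values gains nothing, because the classifier can first replace each value outside $[q]$ by $1$. In our theorems the budget $k$ is an integer with $1\le k\le d$, and $\varepsilon,\delta\in(0,1/2)$. Logarithms are natural.

We make no assumption on the law of $y$ given $x$. We measure the dependence among pixels by the \emph{total correlation}
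\[
\mathrm{TC}(P)=\mathrm{KL}(P\,\|\,P_1\otimes\dots\otimes P_d),
\]
where $P_i$ is the law of pixel $i$. It vanishes exactly for independent pixels, and it is at most $\mathrm{KL}(P\|\pi)$ for every product distribution $\pi$. For example, take the normalized Gaussian mixture of \cite{bdhp} and quantize each coordinate. Comparing with the quantized centered Gaussian gives $\mathrm{TC}(P)\le1/2$ in every dimension.

Let $\dist$ denote $\ell_0$ distance to or between sets, which is infinite for the empty set, and put $A^{+r}=\{x:\dist(x,A)\le r\}$. A family $A=(A_1,\dots,A_M)$ of subsets of $\Omega$ is \emph{$r$--separated} if $\dist(A_y,A_{y'})>r$ whenever $y\ne y'$. Let $\mC_A$ return the label of a nearest set $A_y$, with ties broken by a fixed rule. We use the following standard reformulation (see \cite{yrwc}):
\begin{equation}\label{eq:sep}
\optloss(k)=\min\{\PP(x\notin A_y):\ A\text{ is $2k$--separated}\}.
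\end{equation}
Indeed, the sets $\{x:\mC\equiv y\text{ on }\mB_0(x,k)\}$ are $2k$--separated for every $\mC$. Conversely, if $A$ is $2k$--separated and $x\in A_y$, then $\mC_A\equiv y$ on $\mB_0(x,k)$.

\section{The Proposed Algorithm}\label{sec:algo}

We first attach a truncated distance function to each well-separated family. We use these functions to select a small set of classifiers, and then train over that set.

\subsection{Truncated Distances}

Fix an integer $m\ge0$, and let $A$ be a $2(k+m)$--separated family. Its \emph{truncated distance} $u^A:\Omega\to[0,1]^M$ is
\begin{equation}\label{eq:ramp}
u^A_y(x)=\Big(1-\frac{\dist(x,A_y)}{m+1}\Big)_+ .
\end{equation}
The function $u^A_y$ equals $1$ on $A_y$ and is positive exactly on $A_y^{+m}$. Wherever it is positive, $\mC_A\equiv y$ on the whole ball $\mB_0(x,k)$. So if two families have truncated distances that are close on average over \emph{clean} inputs, the classifier of one is robustly correct on most of the other.

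\subsection{A Universal Family of Robust Classifiers}

Let $\pi$ be a distribution on $\Omega$ and let $\eta>0$. Choose a maximal collection of $2(k+m)$--separated families such that any two of them satisfy
\[
\E_{x\sim\pi}\|u^A(x)-u^{A'}(x)\|_2^2>\eta .
\]
Let $\mH(\pi,m,\eta)$ be the set of their classifiers $\mC_A$.

Let $\Pi$ be the set of product distributions whose marginals have the form $\pi_i(a)=c_{i,a}/\sum_b c_{i,b}$, with integers $1\le c_{i,a}\le dq+1$. Given $\varepsilon$ and a bound $\kappa\ge 0$ on the total correlation, set
\begin{equation}\label{eq:family}
\eta=\begin{cases}\varepsilon/12&\kappa=0,\\[2pt] \frac16e^{-2(\kappa+1)/\varepsilon}&\kappa>0,\end{cases}
\qquad m=\lfloor \eta k/4\rfloor,\qquad \mH=\bigcup_{\pi\in\Pi}\mH(\pi,m,\eta).
\end{equation}
This family depends only on $d,q,M,k,\varepsilon$ and $\kappa$.

\subsection{Adversarial Training}

Given independent samples $(x^1,y^1),\dots,(x^n,y^n)$ from $\mD$, \emph{adversarial training over $\mH$} returns
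\begin{equation}\label{eq:erm}
\widehat\mC\in\arg\min_{\mC\in\mH}\ \sum_{j=1}^n\ \max_{x'\in\mB_0(x^j,k)}\one[\mC(x')\ne y^j].
\end{equation}
By Hoeffding's inequality and a union bound, for any finite family $\mH$,
\begin{equation}\label{eq:hoeffding}
n\ge\frac{8}{\varepsilon^2}\log\frac{2|\mH|}{\delta}
\quad\Longrightarrow\quad
\PP\Big(\loss(\widehat\mC,k)\le\min_{\mC\in\mH}\loss(\mC,k)+\frac\varepsilon2\Big)\ge1-\delta .
\end{equation}
Building $\mH$ and solving \eqref{eq:erm} by exhaustive search is expensive. For two classes, Appendix~\ref{app:time} replaces the search by stochastic gradient descent on a convex objective, followed by a local correction at prediction time.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Optimality of the Algorithm}

Our main result says that the family \eqref{eq:family} is small and still contains a nearly optimal classifier for every labeling. It is proved in Appendix~\ref{app:upper}.

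\begin{thm}\label{thm:upper}
The family $\mH$ in \eqref{eq:family} satisfies
\[
\log|\mH|\le dq\log(dq+1)+M\,(dq)^{256\,d/(\eta^3k^2)}\log(1+4/\sqrt\eta).
\]
Let $\mD$ be any distribution on $[q]^d\times[M]$ with $\mathrm{TC}(P)\le\kappa$. If $n\ge8\varepsilon^{-2}\log(2|\mH|/\delta)$, then with probability at least $1-\delta$, adversarial training over $\mH$ gives
\[
\loss(\widehat\mC,k)\le\optloss(k)+\varepsilon .
\]
\end{thm}

For independent pixels the exponent is $O(d/(\varepsilon^3k^2))$. The next theorem, proved in Appendix~\ref{app:lower}, shows that its dependence on $d/k^2$ is nearly optimal. This holds even for noiseless labels, and even if the learner is never attacked.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0\in(0,10^{-9})$ with the following property. Let $q=M=2$, let $P$ be uniform, and let $D\ge1$ be an integer with $D\log(2D)\le c_0d/k^2$. For every learner that uses $n\le\binom dD/2400$ samples, there is a deterministic labeling for which its output satisfies
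\[
\E\,\loss(\widehat\mC,0)\ge\optloss(k)+\frac13 .
\]
\end{thm}

Fix $q,M\ge2$, $\kappa\ge0$ and $\varepsilon\le1/10$. Let $n^\ast(d,k)$ be the least number of samples with which some learner achieves $\loss(\widehat\mC,k)\le\optloss(k)+\varepsilon$, with probability at least $9/10$, for every $\mD$ with $\mathrm{TC}(P)\le\kappa$.

\begin{cor}\label{cor:threshold}
There are constants $c,C>0$, depending only on the fixed parameters, such that for $1\le k\le c\sqrt d$,
\[
\frac{c\,d}{k^2\log d}\le\log n^\ast(d,k)\le\frac{C\,d\log d}{k^2}.
\]
For a sequence of budgets $k_d$, the number $n^\ast(d,k_d)$ is bounded by a polynomial in $d$ if and only if $k_d=\Omega(\sqrt d)$.
\end{cor}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. The instances of Theorem~\ref{thm:lower} embed in any larger alphabet and label set, since a classifier can map unused symbols to a used one. A successful learner has expected excess error at most $1/5$, so $n^\ast>\binom dD/2400$ for every admissible $D$. As $\binom dD\ge(d/D)^D$ and $d/D\ge10^8$, this exceeds $2^D$. The choice $D=\lfloor c_0(d/k^2)/\log(2d/k^2)\rfloor$ gives the displayed lower bound. If $k_d/\sqrt d\to0$ along a subsequence, then every fixed $D$ is eventually admissible along it, which rules out a polynomial bound.
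\end{proof}

\subsection{Running Time}

We count arithmetic operations and random draws at unit cost. The following theorem is proved in Appendix~\ref{app:time}.

\begin{thm}\label{thm:time}
Let $M=2$, and let $P$ be an unknown product distribution on $[q]^d$. There is a randomized learner whose training time and number of samples are at most
\[
\mathsf T=\exp\Big(O\Big(\big(1+\tfrac{d}{\varepsilon^4k^2}\big)\log^2\tfrac{dq}{\varepsilon}\Big)\Big),
\]
and which outputs a number $\widehat L$ and a classifier $\widehat\mC$ with
\[
\E\,|\widehat L-\optloss(k)|\le\varepsilon,\qquad \E\,\loss(\widehat\mC,k)\le\optloss(k)+\varepsilon .
\]
The classifier uses a random seed, which is drawn once after training and may be known to the adversary. Drawing the seed and making each prediction take time $(dq)^{O(k)}\,\mathsf T$.
\end{thm}

For $k\le d^{1/3}$ we have $k\le d/k^2$. By Corollary~\ref{cor:threshold}, the total time is then optimal up to logarithmic factors in the exponent, for fixed $q$ and small fixed $\varepsilon$. For $k=\Omega(\sqrt d)$, training and estimating $\optloss(k)$ take quasi-polynomial time, while our bound for prediction remains $(dq)^{O(k)}\,\mathsf T$.

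\subsection{Strongly Dependent Pixels}

For a distribution $\pi$ on $\Omega$, let $\E_i$ be conditional expectation given all coordinates except the $i$th. Let $\Delta_\pi=\sum_{i=1}^d(I-\E_i)$, acting on $L^2(\pi)$, so that $e^{-t\Delta_\pi}$ is the Gibbs sampler run for time $t$. Call $\pi$ \emph{$t$--mixing} if $\operatorname{tr}e^{-t\Delta_\pi}\le2$.

For a product distribution, the eigenvalues of $\Delta_\pi$ are integers $j$, with multiplicity at most $\binom dj(q-1)^j$. Hence every product distribution is $\log(2dq)$--mixing. More generally, $t=O(\log d)$ suffices when the sampler has a dimension-free log-Sobolev constant and all nonzero probabilities are at least $e^{-\mathrm{poly}(d)}$ \cite{dsc}. The next theorem is proved in Appendix~\ref{app:dependent}.

\begin{thm}\label{thm:dependent}
\begin{enumerate}
\item[(a)] Suppose that $P$ is known and is a mixture of $T$ distributions that are $t$--mixing. For every integer $m\ge0$, the family $\mH'=\mH(P,m,\varepsilon/2)$ satisfies
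\[
\log|\mH'|\le2MT\exp\Big(\frac{32\,t\,d}{\varepsilon(m+1)^2}\Big)\log(1+6/\sqrt\varepsilon).
\]
For every labeling, adversarial training over $\mH'$ with $n\ge8\varepsilon^{-2}\log(2|\mH'|/\delta)$ samples gives $\loss(\widehat\mC,k)\le\optloss(k+m)+\varepsilon$ with probability at least $1-\delta$.
\item[(b)] Let $q=2$, $M=4$ and $k<d/2$. There is a mixture $P$ of two product distributions such that every learner that knows $P$ and uses $n\le2^{d-2k}/6$ samples has $\E\,\loss(\widehat\mC,k)\ge\optloss(k)+1/8$ for some $\mD$ with input marginal $P$.
\end{enumerate}
\end{thm}

Take the distribution in part (b) with $k=\lceil\sqrt d\,\rceil$. Polynomially many samples suffice to compete with the optimum at budget $\lfloor1.01k\rfloor$, but exponentially many are needed at budget $k$. So the exact budget in Theorem~\ref{thm:upper} is not a formal consequence of a bound with tolerance.

\begin{thebibliography}{99}\small
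\bibitem{bdhp} M.~Beliaev, P.~Delgosha, H.~Hassani, and R.~Pedarsani. Efficient and robust classification for sparse attacks. arXiv:2201.09369, 2022.
\bibitem{dhp21} P.~Delgosha, H.~Hassani, and R.~Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189, 2021.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem{dhp22} P.~Delgosha, H.~Hassani, and R.~Pedarsani. Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855, 2022.
\bibitem{dhp24} P.~Delgosha, H.~Hassani, and R.~Pedarsani. Generalization properties of adversarial training for $\ell_0$-bounded adversarial attacks. arXiv:2402.03576, 2024.
\bibitem{mhs} O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.
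\bibitem{hs} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{dmm} D.~Diochnos, S.~Mahloujifar, and M.~Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. In \emph{NeurIPS}, 2018.
\bibitem{gkkw} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska, and J.~Worrell. On the hardness of robust classification. In \emph{NeurIPS}, 2019.
\bibitem{yrwc} Y.-Y.~Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. In \emph{AISTATS}, 2020.
\bibitem{lt} J.~D.~Li and M.~Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.
\bibitem{zpy} Y.~Zhang, J.~Peng, and Y.~Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\bibitem{lmv} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
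\bibitem{apu} H.~Ashtiani, V.~Pathak, and R.~Urner. Adversarially robust learning with tolerance. In \emph{ALT}, 2023.
\bibitem{lmn} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40, 1993.
\bibitem{bt} N.~Bshouty and C.~Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM}, 43, 1996.
\bibitem{petridis} G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica}, 32, 2012.
\bibitem{plunnecke} H.~Pl\"unnecke. Eine zahlentheoretische Anwendung der Graphentheorie. \emph{J. Reine Angew. Math.}, 243, 1970.
\bibitem{lr} E.~Lehman and D.~Ron. On disjoint chains of subsets. \emph{J. Combin. Theory Ser. A}, 94, 2001.
\bibitem{lrv} J.~Lange, R.~Rubinfeld, and A.~Vasilyan. Properly learning monotone functions via local correction. In \emph{FOCS}, 2022.
\bibitem{llrv} J.~Lange, E.~Linder, S.~Raskhodnikova, and A.~Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.
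\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6, 1996.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{ghaffari} M.~Ghaffari. Local computation of maximal independent set. In \emph{FOCS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We state three lemmas, deduce the theorem from them, and then prove the lemmas. The first describes the family $\mH(\pi,m,\eta)$.

\begin{lem}\label{lem:net}
Let $\pi=\sum_{s=1}^Tw_s\pi_s$ be a mixture of distributions on $\Omega$. Let $N$ be the total number of eigenvalues of $\Delta_{\pi_1},\dots,\Delta_{\pi_T}$, counted with multiplicity, that are at most $D=16d/(\eta(m+1)^2)$.
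\begin{enumerate}
\item[(i)] We have $\log|\mH(\pi,m,\eta)|\le MN\log(1+4/\sqrt\eta)$.
\item[(ii)] For every $2(k+m)$--separated family $A$, there are $\mC\in\mH(\pi,m,\eta)$ and a set $V$ with $\pi(V)\le\eta$ such that $\mC\equiv y$ on $\mB_0(x,k)$ for all $y$ and all $x\in A_y\setminus V$.
\end{enumerate}
\end{lem}

The optimal family in \eqref{eq:sep} is only $2k$--separated, so we must widen it before applying Lemma~\ref{lem:net}. Define the cost of separating two sets $A,Y\subseteq\Omega$ by
\[
\rho_r(A,Y)=\min\{\pi(A\setminus A')+\pi(Y\setminus Y'):\ A'\subseteq A,\ Y'\subseteq Y,\ \dist(A',Y')>r\}.
\]

\begin{lem}\label{lem:chain}
Let $\pi$ be a product distribution. For any sets $G_0,\dots,G_r\subseteq\Omega$,
\[
\rho_r(G_0,\Omega\setminus G_r)\le\sum_{j=0}^{r-1}\pi\big(G_j^{+1}\setminus G_{j+1}\big).
\]
\end{lem}

\begin{lem}\label{lem:widen}
Let $\pi$ be a product distribution, let $r\ge1$ and $s\ge0$ be integers, and let $(A_y)$ be $r$--separated. There is a set $U$ with $\pi(U)\le4s/r$ such that $(A_y\setminus U)$ is $(r+s)$--separated.
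\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $|\Pi|\le(dq+1)^{dq}$. Since $m+1\ge\eta k/4$, the number $D$ in Lemma~\ref{lem:net} is at most $256d/(\eta^3k^2)$. For a product distribution,
\[
N\le\sum_{j\le D}\binom dj(q-1)^j\le(1+d(q-1))^{D}\le(dq)^D .
\]
Lemma~\ref{lem:net}(i) now gives the bound on $|\mH|$.

Let $\bar P=P_1\otimes\dots\otimes P_d$, and define $\pi\in\Pi$ by $c_{i,a}=\lfloor dqP_i(a)\rfloor+1$. Then $\sum_ac_{i,a}\le(d+1)q$, so $P_i\le(1+1/d)\pi_i$ and $\bar P\le e\pi$. We claim that for every set $W$,
\begin{equation}\label{eq:small}
\pi(W)\le2\eta\quad\Longrightarrow\quad P(W)\le\varepsilon/2 .
\end{equation}
The hypothesis gives $\bar P(W)\le6\eta$, which proves the claim when $\kappa=0$. When $\kappa>0$, data processing applied to the indicator of $W$ gives $P(W)\log(1/(6\eta))\le\kappa+\log2$, and the claim follows from \eqref{eq:family}.

Let $A$ attain the minimum in \eqref{eq:sep}. By Lemma~\ref{lem:widen} with $r=2k$ and $s=2m$, there is a set $U$ with $\pi(U)\le4m/k\le\eta$ such that $(A_y\setminus U)$ is $2(k+m)$--separated. Apply Lemma~\ref{lem:net}(ii) to this family to obtain $\mC\in\mH$ and $V$. By \eqref{eq:small},
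\[
\loss(\mC,k)\le\PP(x\notin A_y)+P(U\cup V)\le\optloss(k)+\varepsilon/2 .
\]
The theorem now follows from \eqref{eq:hoeffding}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For (ii), maximality gives a member $A'$ of the collection with $\E_\pi\|u^A-u^{A'}\|_2^2\le\eta$. Let $V=\bigcup_y\big(A_y\setminus(A'_y)^{+m}\big)$. At each point of $V$, some $y$ has $u^A_y=1$ and $u^{A'}_y=0$. Hence $\pi(V)\le\eta$, and $\mC_{A'}$ has the required property.

For (i), embed $L^2(\pi;\mathbb R^M)$ isometrically in $\bigoplus_sL^2(w_s\pi_s;\mathbb R^M)$ by $u\mapsto(u,\dots,u)$. Let $\Delta$ act on the $s$th summand as $\Delta_{\pi_s}$ in each of the $M$ coordinates. Fix a truncated distance $u=u^A$. Its coordinates have disjoint supports, so $\|u\|\le1$. Changing one pixel changes at most two coordinates of $u$, each by at most $1/(m+1)$. Write $x^{(i)}$ for $x\sim\pi_s$ with pixel $i$ resampled conditionally on the others. Then
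\[
\langle u,\Delta u\rangle=\frac12\sum_sw_s\sum_{i=1}^d\E_{\pi_s}\|u(x)-u(x^{(i)})\|_2^2\le\frac d{(m+1)^2}.
\]
Let $E$ be the span of the eigenvectors of $\Delta$ with eigenvalue at most $D$, so that $\dim E\le MN$. The squared distance from $u$ to $E$ is at most $\langle u,\Delta u\rangle/D\le\eta/16$. Therefore the projections onto $E$ of the chosen truncated distances lie in the unit ball and are more than $\sqrt\eta/2$ apart. Comparing volumes shows that there are at most $(1+4/\sqrt\eta)^{MN}$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The main step is the inequality
\begin{equation}\label{eq:layer}
\rho_r(A,Y)\le\pi\big(A^{+1}\cap Y^{+(r-1)}\big)\qquad(r\ge1).
\end{equation}

\underline{Step 1: uniform distributions.} Let $\pi$ be uniform on the group $\mathbb Z_Q^d$. We adapt the argument of \cite[Proposition~2.1]{petridis}. Choose $X\subseteq A$ to minimize $|A\setminus X|+|X^{+1}\cap Y^{+(r-1)}|$, and put $L_j=X^{+j}\cap Y^{+(r-j)}$ for $1\le j\le r$. Minimality gives
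\begin{equation}\label{eq:minimal}
|L_1\setminus Z^{+1}|\le|X\setminus Z|\qquad\text{for all }Z\subseteq X .
\end{equation}
We claim that $|L_{j+1}|\le|L_j|$ for $1\le j<r$. List the elements of $\mB_0(0,j)$ as $c_1,c_2,\dots$, and define
\[
X_\ell=\big\{x\in X:\ x+c_\ell\in Y^{+(r-j)}\ \text{ and }\ x+c_\ell\notin X+\{c_1,\dots,c_{\ell-1}\}\big\}.
\]
The sets $X_\ell+c_\ell$ partition $L_j$, so $|L_j|=\sum_\ell|X_\ell|$.

Take $v\in L_{j+1}$. Let $\ell$ be the first index with $v\in X^{+1}+c_\ell$, and put $w=v-c_\ell$. Since $w$ is within distance $j$ of $v\in Y^{+(r-j-1)}$, we have $w\in L_1$. Suppose that $w=x+b$ with $x\in X$ and $\|b\|_0\le1$. Then $x+c_\ell=v-b\in Y^{+(r-j)}$. Also $x+c_\ell\notin X+c_{\ell'}$ for $\ell'<\ell$, since otherwise $v\in X^{+1}+c_{\ell'}$. Thus $x\in X_\ell$.

This shows that $w\in L_1\setminus(X\setminus X_\ell)^{+1}$. By \eqref{eq:minimal}, at most $|X_\ell|$ points $v$ have first index $\ell$. Summing over $\ell$ proves the claim.

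The sets $X$ and $Y\setminus L_r$ are at distance more than $r$. The number of points removed to obtain them is
\[
|A\setminus X|+|L_r|\le|A\setminus X|+|L_1|\le|A^{+1}\cap Y^{+(r-1)}|,
\]
where the last step uses the choice of $X$. This proves \eqref{eq:layer} in the uniform case.

\underline{Step 2: product distributions.} Both sides of \eqref{eq:layer} are continuous in $\pi$, so we may assume that $\pi_i(a)=c_{i,a}/Q$ with positive integers $c_{i,a}$. Let $\phi_i:\mathbb Z_Q\to[q]$ take the value $a$ exactly $c_{i,a}$ times, and let $\phi$ apply $\phi_i$ in coordinate $i$. The map $\phi$ sends the uniform distribution to $\pi$ and does not increase distances. By Step~1, there are $\widetilde A\subseteq\phi^{-1}(A)$ and $\widetilde Y\subseteq\phi^{-1}(Y)$ at distance more than $r$, for which the uniform mass removed is at most the right side of \eqref{eq:layer}.

Choose each $\sigma_i(a)$ independently and uniformly from $\phi_i^{-1}(a)$, and put $\sigma(x)=(\sigma_i(x_i))_i$. We call $\sigma$ a \emph{random section}. It preserves distances, and $\sigma(x)$ is uniform on $\phi^{-1}(x)$ for each $x$. Hence $\sigma^{-1}(\widetilde A)\subseteq A$ and $\sigma^{-1}(\widetilde Y)\subseteq Y$ are at distance more than $r$. The expected $\pi$--mass removed equals the uniform mass removed above, so some $\sigma$ witnesses \eqref{eq:layer}.

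\underline{Step 3: induction on $r$.} The lemma is trivial for $r=0$. For $r\ge1$, let $W\subseteq G_1$ and $Y\subseteq\Omega\setminus G_r$ attain $\rho_{r-1}(G_1,\Omega\setminus G_r)$. Since $W$ is disjoint from $Y^{+(r-1)}$,
\[
G_0^{+1}\cap Y^{+(r-1)}\subseteq(G_0^{+1}\setminus G_1)\cup(G_1\setminus W).
\]
Applying \eqref{eq:layer} to $G_0$ and $Y$, we obtain
\begin{align*}
\rho_r(G_0,\Omega\setminus G_r)&\le\rho_r(G_0,Y)+\pi\big((\Omega\setminus G_r)\setminus Y\big)\\
&\le\pi(G_0^{+1}\setminus G_1)+\rho_{r-1}(G_1,\Omega\setminus G_r).
\end{align*}
The induction hypothesis bounds the last term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:widen}]
For $I\subseteq[M]$, put $S=\bigcup_{y\in I}A_y$ and $S'=\bigcup_{y\notin I}A_y$, so that $S'\subseteq\Omega\setminus S^{+r}$. The $r$ sets $S^{+(j+1)}\setminus S^{+j}$ with $0\le j<r$ are disjoint. Fix $j$ for which this set has mass at most $1/r$.

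Apply Lemma~\ref{lem:chain} to the sequence $S,S^{+1},\dots,S^{+r}$, with the term $S^{+j}$ repeated $s$ additional times. Each repetition contributes at most $1/r$, and the other steps contribute nothing. So there is a set $U_I$ with $\pi(U_I)\le s/r$ and $\dist(S\setminus U_I,S'\setminus U_I)>r+s$.

Now let $I$ be uniformly random, let $p(x)=\PP(x\in U_I)$, and let $U=\{x:p(x)\ge1/4\}$. Markov's inequality gives $\pi(U)\le4s/r$. Suppose that $x\in A_y$ and $z\in A_{y'}$, with $y\ne y'$ and $\|x-z\|_0\le r+s$. With probability $1/2$, exactly one of $y,y'$ lies in $I$, and then $U_I$ contains $x$ or $z$. Thus $p(x)+p(z)\ge1/2$, so $U$ contains $x$ or $z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Identify $\Omega$ with $\{\pm1\}^d$ and the labels with $\pm1$. Let $N=\binom dD$, let $g$ be a standard Gaussian vector in $\mathbb R^N$, and define
\[
\Phi(x)=N^{-1/2}\Big(\prod_{i\in J}x_i\Big)_{|J|=D},\qquad H(x)=\langle g,\Phi(x)\rangle,\qquad y=\sgn H(x).
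\]
Each $H(x)$ is standard normal. Put $\gamma=10^{-8}$ and $\lambda=\sqrt{(8D/d)\log(2eD/\gamma)}$. We choose $c_0$ small enough that the hypothesis on $D$ implies
\begin{equation}\label{eq:params}
\lambda k\le1/100,\qquad D\le\gamma d/2 .
\end{equation}
We use two standard facts about an $L$--Lipschitz function $f$ of $g$ \cite[Theorems 3.20 and 5.5]{blm}. First, $\operatorname{Var}f\le\E\|\nabla f\|_2^2$. Second, $\E e^{a(f-\E f)}\le e^{a^2L^2/2}$ for all real $a$. The second fact implies that the maximum of $K$ centered $L$--Lipschitz functions has mean at most $L\sqrt{2\log K}$.

\begin{lem}\label{lem:robust}
We have $\E_g\,\optloss(k)\le0.02$.
\end{lem}

\begin{lem}\label{lem:list}
If $n\le N/2400$, then every fixed list of at most $2^n$ classifiers satisfies $\E_g\min_{\mC}\loss(\mC,0)\ge0.4$, where the minimum is over the list.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
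Condition on the training inputs and on the learner's internal randomness, both of which are independent of $g$. The output is then a function of $n$ binary labels, so it lies in a fixed list of at most $2^n$ classifiers. The two lemmas give $\E[\loss(\widehat\mC,0)-\optloss(k)]\ge0.38$. Hence some value of $g$ gives the required labeling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Consider the Lipschitz envelope
\[
F(x)=\max_{z\in\Omega}\big(H(z)-\lambda\|x-z\|_0\big),
\]
which satisfies $|F(x)-F(x')|\le\lambda\|x-x'\|_0$. The law of $H$ is invariant under sign changes of the coordinates, so $\mu=\E_gF(x)$ does not depend on $x$. We show that $F-\mu$ is close to $H$.

A uniformly random $J$ contains a given coordinate with probability $D/d$. Therefore
\begin{equation}\label{eq:increment}
\|\Phi(x)-\Phi(z)\|_2^2\le4D\|x-z\|_0/d .
\end{equation}
Fix $x$, let $z^\ast$ be a maximizer in the definition of $F(x)$, and put $r^\ast=\|x-z^\ast\|_0$. If $r^\ast=r$, then some $z$ at distance $r$ has $H(z)-H(x)\ge\lambda r$. For $r\ge\gamma d/D$, the Gaussian tail bound and \eqref{eq:increment} give
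\[
\PP(r^\ast=r)\le\binom dr\exp\Big(-\frac{\lambda^2rd}{8D}\Big)\le\Big(\frac{ed}r\cdot\frac\gamma{2eD}\Big)^r\le2^{-r}.
\]
Using \eqref{eq:params}, we get $\E r^\ast\le\gamma d/D+2\le2\gamma d/D$.

As a function of $g$, the difference $F(x)-H(x)$ is a maximum of finitely many affine functions. Its gradient is $\Phi(z^\ast)-\Phi(x)$ almost everywhere. Hence
\[
\E\big(F(x)-\mu-H(x)\big)^2\le\frac{4D}d\,\E r^\ast\le8\gamma .
\]
By \eqref{eq:params}, the classifier $\sgn(F-\mu)$ is correct on all of $\mB_0(x,k)$ whenever $|H(x)|>0.02$ and $|F(x)-\mu-H(x)|\le0.01$. The first condition fails with probability at most $0.04/\sqrt{2\pi}<0.016$. The second fails with probability at most $8\gamma\cdot10^4=0.0008$. Averaging over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\psi(a)=\max(-1,\min(1,4a))$. For every $x$,
\[
\E_g|\sgn H(x)-\psi(H(x))|\le\frac1{4\sqrt{2\pi}}<0.1 .
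\]
For a fixed $\mC$, the function $g\mapsto\E_x[\mC(x)\psi(H(x))]$ is odd, so it has mean zero. By Parseval's identity it is $4/\sqrt N$--Lipschitz. Therefore
\[
\E_g\max_{\mC}\E_x[\mC(x)\,\sgn H(x)]\le0.1+4\sqrt{2n\log 2/N}\le0.2 .
\]
Since $\loss(\mC,0)=\frac12\big(1-\E_x[\mC(x)\,\sgn H(x)]\big)$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

Write the labels as $\pm1$, and put $\eta=\varepsilon/68$, $r=2k$ and $Q=(d+2)q$. We use two published results.
\begin{itemize}
\item \emph{Stochastic gradient descent} \cite[Chapter 14]{ssbd}. Let a random loss be convex and $L$--Lipschitz on a Euclidean ball of radius $B$ about the origin. After $\lceil B^2L^2/\eta^2\rceil$ steps of projected stochastic subgradient descent, the average iterate has expected loss within $\eta$ of the minimum over the ball.
\item \emph{Local maximal matching} (\cite{ghaffari}, in the form used in \cite{llrv}). Suppose we have adjacency-list access to a graph with at most $V$ vertices and maximum degree at most $K$. There is an algorithm that reports whether a queried vertex is matched, with seed length and time per query $\mathrm{poly}(K,\log(V/\eta))$. With probability at least $1-\eta$ over the seed, all its answers agree with one maximal matching.
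\end{itemize}

\paragraph{Reduction to nearly uniform inputs.}
With $O(d^2q^2\log(dq/\eta))$ samples, all empirical frequencies $\widehat p_{i,a}$ are within $1/(dq)$ of $P_i(a)$, except with probability $\eta$. Choose integers $c_{i,a}\ge dq\,\widehat p_{i,a}+1$ with $\sum_ac_{i,a}=Q$. Define $\phi$ and the random section $\sigma$ from these integers as in the proof of Lemma~\ref{lem:chain}.

Let $\widetilde\mD$ be the law of $(\sigma(x),y)$. We sample from it by drawing a fresh section for each example. Let $\widetilde\loss$ denote robust error under $\widetilde\mD$, and let $\pi$ be uniform on $\mathbb Z_Q^d$. If the frequencies are accurate, the input marginal of $\widetilde\mD$ is at most $(1+2/d)^d\pi\le8\pi$. We assume this until the final accounting.

Sections preserve distances, so every classifier $\mC$ on $\mathbb Z_Q^d$ satisfies
\begin{equation}\label{eq:section}
\E_\sigma\,\loss(\mC\circ\sigma,k)\le\widetilde\loss(\mC,k).
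\end{equation}
In the other direction, composing a classifier on $\Omega$ with $\phi$ does not increase its robust error. Hence $\widetilde\mD$ also has optimal robust error $\optloss(k)$.

\paragraph{The convex objective.}
For real functions $u=(u_0,\dots,u_r)$ on $\mathbb Z_Q^d$, define
\begin{align*}
\Lambda(u)={}&\E_{\widetilde\mD}\Big[\one[y=1]\,(1-u_0(x))_++\one[y=-1]\,(u_r(x))_+\Big]\\
&+16\,\E_{x\sim\pi}\sum_{j=0}^{r-1}\ \max_{x'\in\mB_0(x,1)}\big(u_j(x')-u_{j+1}(x)\big)_+ .
\end{align*}

\paragraph{Rounding.}
Draw $\theta$ uniformly from $(0,1)$, and put $A_{1}=\{u_0>\theta\}$ and $A_{-1}=\{u_r\le\theta\}$. Form the bipartite graph on disjoint copies of these two sets that joins points at distance at most $2k$. Take a maximal matching of this graph. The \emph{rounded classifier} $\mC_u$ returns $1$ exactly when some unmatched vertex of $A_1$ lies within distance $k$ of its input.

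\begin{lem}\label{lem:round}
For every $u$ and every choice of maximal matchings, $\E_\theta\,\widetilde\loss(\mC_u,k)\le\Lambda(u)$. In particular, $\Lambda(u)\ge\optloss(k)$.
\end{lem}

Put $t=\min(1,\eta^4k^2/d)$, $\zeta=\eta/(64d^2Q)$ and $R=\lceil t^{-1}\log(1/\zeta)\rceil$. Let $E$ be the span of the functions that depend on at most $R$ coordinates. It is the sum of the eigenspaces of $\Delta_\pi$ with eigenvalue at most $R$, and $N=\dim E\le(dQ)^R$.

\begin{lem}\label{lem:compare}
There are $u_0,\dots,u_r\in E$, each of norm at most $1$ in $L^2(\pi)$, with $\Lambda(u)\le\optloss(k)+65\eta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Parametrize each $u_j\in E$ by its coefficients in a real orthonormal product basis. By translation invariance of $E$, the squares of the basis functions sum to $N$ at every point. The single-sample version of $\Lambda$, which uses one draw from $\widetilde\mD$ and one from $\pi$, is therefore convex and $(1+32r)\sqrt N$--Lipschitz in the coefficients.

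Run stochastic gradient descent on the ball of radius $\sqrt{r+1}$. By Lemma~\ref{lem:compare}, its output $\widehat u$ satisfies
\[
\E\,\Lambda(\widehat u)\le\optloss(k)+66\eta .
\]
Each step examines at most $dQ$ neighbors of a point. The total time is $\mathrm{poly}(N,d,Q,1/\eta)$, which has the stated form $\mathsf T$.

The output classifier is $\widehat\mC=\mC_{\widehat u}\circ\sigma$. The threshold $\theta$, the section $\sigma$ and the seed of the local matching algorithm are drawn once. Lemma~\ref{lem:round} and \eqref{eq:section} bound its expected robust error by $\optloss(k)+66\eta$ when the frequencies are accurate and the matching is valid. Each of these two failure events adds at most $\eta$, so $\E\,\loss(\widehat\mC,k)\le\optloss(k)+\varepsilon$.

The graph has at most $2Q^d$ vertices and maximum degree at most $(dQ)^{2k}$. An adjacency list is computed with at most $(dQ)^{2k}$ evaluations of $\widehat u$, and a prediction makes at most $(dQ)^k$ matching queries. This gives the stated time for prediction and for drawing the seed.

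Finally, the single-sample loss at $\widehat u$ is bounded by $\mathrm{poly}(N,d)$. Averaging $\mathrm{poly}(N,d,1/\eta)$ fresh losses estimates $\Lambda(\widehat u)$ with expected absolute error at most $\eta$. Let $\widehat L$ be this average, clipped to $[0,1]$. Since $\Lambda(\widehat u)\ge\optloss(k)$, and inaccurate frequencies contribute at most $\eta$, we get $\E|\widehat L-\optloss(k)|\le68\eta=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $G_j=\{u_j>\theta\}$. For each $x$ we have $\PP_\theta(x\notin A_1)\le(1-u_0(x))_+$ and $\PP_\theta(x\notin A_{-1})\le(u_r(x))_+$. Likewise,
\[
\PP_\theta\big(x\in G_j^{+1}\setminus G_{j+1}\big)\le\max_{x'\in\mB_0(x,1)}\big(u_j(x')-u_{j+1}(x)\big)_+ .
\]
Lemma~\ref{lem:chain} then gives
\[
\E_\theta\big[\PP_{\widetilde\mD}(x\notin A_y)+16\,\rho_r(A_1,A_{-1})\big]\le\Lambda(u).
\]
By the definition of $\rho_r$, the graph has a vertex cover of size $Q^d\rho_r(A_1,A_{-1})$. So any matching has at most twice that many endpoints. Removing these endpoints from $A_1$ and $A_{-1}$ increases $\PP_{\widetilde\mD}(x\notin A_y)$ by at most $8\cdot2\rho_r(A_1,A_{-1})$. Because the matching is maximal, the remaining sets are $2k$--separated, and $\mC_u$ is robustly correct on them.
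\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Take an optimal family for $\widetilde\mD$ in \eqref{eq:sep}, and apply Lemma~\ref{lem:widen} with $s=\lfloor\eta r\rfloor$. This gives sets $A_1,A_{-1}$ at distance more than $r+s$, with $\PP_{\widetilde\mD}(x\notin A_y)\le\optloss(k)+32\eta$. For $0\le j\le r$, define
\[
v_j(x)=\min\Big\{1,\ \Big(1-\frac{\dist(x,A_1)-j}{s+1}\Big)_+\Big\}.
\]
Then $v_0=1$ on $A_1$ and $v_r=0$ on $A_{-1}$. So the first term of $\Lambda(v)$ is at most $\optloss(k)+32\eta$. Moreover,
\begin{equation}\label{eq:order}
v_j(x')\le v_{j+1}(x)\qquad\text{whenever }\|x-x'\|_0\le1 .
\end{equation}

Let $w_j=e^{-t\Delta_\pi}v_j$. This operator resamples each coordinate independently with probability $1-e^{-t}$. Applying the same resampling to $x$ and $x'$ shows that \eqref{eq:order} also holds for the $w_j$. Since $(1-e^{-a})^2\le a$ for $a\ge0$, and $s+1\ge\eta k$,
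\[
\|w_j-v_j\|_2^2\le t\,\langle v_j,\Delta_\pi v_j\rangle\le\frac{td}{(s+1)^2}\le\eta^2 .
\]

Let $u_j$ be the projection of $w_j$ onto $E$, and put $e_j=u_j-w_j$. Then $\|u_j\|_2\le1$ and $\|e_j\|_2\le e^{-tR}\le\zeta$. In particular $\|u_j-v_j\|_2\le2\eta$, so passing from $v$ to $u$ increases the first term of $\Lambda$ by at most $8\cdot2\cdot2\eta=32\eta$. By \eqref{eq:order} for the $w_j$,
\[
\max_{x'\in\mB_0(x,1)}\big(u_j(x')-u_{j+1}(x)\big)_+\le|e_{j+1}(x)|+\sum_{x'\in\mB_0(x,1)}|e_j(x')| .
\]
The right side has $\pi$--mean at most $2dQ\zeta$. Hence the second term of $\Lambda(u)$ is at most $32\,r\,dQ\,\zeta\le\eta$, and $\Lambda(u)\le\optloss(k)+65\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dependent}}\label{app:dependent}

\begin{proof}[Proof of part (a)]
If $\pi_s$ is $t$--mixing, then $\Delta_{\pi_s}$ has at most $2e^{tD}$ eigenvalues in $[0,D]$. Lemma~\ref{lem:net}(i), with $\pi=P$ and $\eta=\varepsilon/2$, gives the bound on $|\mH'|$. Apply Lemma~\ref{lem:net}(ii) to an optimal family in \eqref{eq:sep} for the budget $k+m$. This yields $\mC\in\mH'$ with $\loss(\mC,k)\le\optloss(k+m)+\varepsilon/2$. The claim follows from \eqref{eq:hoeffding}.
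\end{proof}

\begin{proof}[Proof of part (b)]
Use the symbols $\{0,1\}$ and the labels $\{0,1,2,3\}$. Let $x=(s,\dots,s,w)$, where $s$ is a uniform bit repeated $2k$ times, and $w$ is independent and uniform on $\{0,1\}^{d-2k}$. This is a mixture of two product distributions. Given a function $b:\{0,1\}^{d-2k}\to\{0,1\}$, let $y=s$ if $b(w)=s$, and otherwise let $y$ be uniform on $\{2,3\}$.

The two sets $A_s=\{(s,\dots,s,w):b(w)=s\}$ are at distance at least $2k+1$. By \eqref{eq:sep}, $\optloss(k)\le1/2$ for every $b$.

Now choose $b$ uniformly at random, and consider a value $w$ that does not occur in the training set. Given the training set and this $w$, each of the four labels has probability $1/4$. The two possible inputs with this $w$ are at distance $2k$, so their balls of radius $k$ have a common point. The classifier can be robustly correct only if $y$ equals its prediction at that point, which has probability $1/4$. Therefore
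\[
\E\,\loss(\widehat\mC,k)\ge\frac34\Big(1-\frac n{2^{d-2k}}\Big)\ge\frac58 ,
\]
and some $b$ gives the required distribution.
\end{proof}

\end{document}
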